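\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks=true,allcolors=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{open}[theorem]{Open Question}

\def\A{\mathcal{A}}\def\B{\mathcal{B}}\def\C{\mathcal{C}}\def\D{\mathcal{D}}
\def\F{\mathcal{F}}\def\G{\mathcal{G}}\def\H{\mathcal{H}}\def\S{\mathcal{S}}
\def\X{\mathcal{X}}\def\eps{\epsilon}
\newcommand{\NN}{\mathbb{N}}\newcommand{\DD}{\mathbb{D}}\newcommand{\FF}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\id}{\mathbf{1}}
\newcommand{\BN}{\mathsf{BN}}\newcommand{\MRF}{\mathsf{MRF}}
\newcommand{\pa}{\mathsf{pa}}\newcommand{\grid}{\mathsf{grid}}
\newcommand{\supp}{\mathsf{supp}}\newcommand{\dtv}{\mathsf{d_{TV}}}

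\title{Quadratic or Impossible:\\ Relatively Smart Learning under Independence Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is \emph{relatively smart} if, on every marginal, it nearly matches each error guarantee that can be certified from unlabeled data. Dughmi and Pour showed that, when the marginal is arbitrary, $O(m^2)$ samples suffice to match an $m$-sample guarantee. We ask what happens when the features are known to satisfy independence constraints. This knowledge helps the certifier as well as the learner.

For graphical models we obtain a dichotomy. Over the Markov random fields of any fixed graph, every hypothesis class has a relatively smart learner with sample blowup $O(m^2\log m)$. Over the Bayesian networks of a directed acyclic graph on $d$ vertices, the blowup is $O(dm^2)$ if every two parents of a vertex are adjacent, and this bound is tight in both parameters. For every other directed acyclic graph, there is a class for which no finite blowup suffices. More generally, among all families invariant under renaming feature values, we characterize those over which every class has a relatively smart learner. One learning rule, which is not told the family, succeeds on all of them.
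\end{abstract}

\section{Introduction}
Learning problems usually come with some information about the unlabeled data. Often that information is structural: data points are vectors of features, and some features are independent of others, perhaps after conditioning. Bayesian networks and Markov random fields are the standard languages for such assumptions \cite{Lau96}. They fix a pattern of independence and leave the rest of the distribution open. This paper studies how the pattern affects the value of knowing the distribution exactly, for realizable binary classification.

\subsection*{Smart and Relatively Smart Learning}
A \emph{distribution-fixed} learner is given the marginal distribution $\D$ of the unlabeled data \cite{BI91}. A \emph{smart} learner does about as well on every $\D$ without being given it \cite{DS11}. Smart learners need not exist \cite{DKRZ94,DSS13}. Dughmi and Pour \cite{DP26a} therefore proposed competing only with \emph{certifiable} guarantees. A learner tailored to $\D$ must come with a certifier, which bounds its error from unlabeled data and stays valid on every admissible marginal. A \emph{relatively smart} learner matches all such bounds, up to a constant factor, a small additive error and a blowup in the sample size.

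When all marginals are admissible, they showed that the one-inclusion graph learner has blowup $O(m^2)$, and that no learner has blowup $O(m^{2-\beta})$ for $\beta>0$. Their sequel \cite{DP26b}, also in the distribution-free setting, obtains the quadratic bound for empirical risk minimization and shows that the extra samples can be unlabeled.

\subsection*{From Supports to Independence}
These upper bounds rest on a birthday argument, which also appears in the theory of testable learning \cite{RV23,GKK23}. A certifier with $m$ samples cannot tell $\D$ from the empirical distribution of $O(m^2)$ draws from $\D$, so its guarantee must hold for that distribution too. The argument extends to families closed under taking empirical distributions, such as those defined by allowed supports \cite[Corollary 5.1]{DP26a}. On the other hand, a specially built family of nearly disjoint marginals admits no relatively smart learner \cite[Theorem 5.3]{DP26a}.

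Neither result settles any nontrivial graphical model. Empirical distributions violate independence, so a graphical model has the closure property only if its graph is complete. Nor can one argue by inclusion. Shrinking the family makes certification easier, and relatively smart learning is not monotone in the family \cite[Corollary 5.4]{DP26a}. This leads to a question that, to our knowledge, has not been raised before.
\begin{center}
\emph{Under which independence assumptions does every class have a relatively smart learner?}
\end{center}

\subsection*{Our Results}
We first settle Bayesian networks. An \emph{immorality} in a directed acyclic graph (DAG) is a pair of arcs $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent. If there is none, every class has a relatively smart learner with blowup $O(dm^2)$ and no multiplicative loss in error (Theorem~\ref{thm:moral}). Independent features already require $\Omega(dm^2)$ samples (Theorem~\ref{thm:product}). If there is an immorality, some class has no relatively smart learner with any blowup (Theorem~\ref{thm:collider}). So with three features, the sole assumption that the first two are independent makes relatively smart learning impossible.

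Undirected models never behave this way. For every graph, chordal or not, Markov random fields admit blowup $O(m^2\log m)$, with constants independent of the class and of the number of feature values (Theorem~\ref{thm:mrf}). The optimal exponent of a Bayesian network or Markov random field is thus always $2$ or $\infty$.

Finally, we consider all families invariant under renaming the values of each feature. These include every family defined by conditional independence statements. The \emph{grid} of a sample is the set of points obtained by recombining its feature values. We show that there is exactly one obstruction to relatively smart learning: a test of fixed size which verifies that the marginal puts little mass on the grids of arbitrarily large typical samples (Theorem~\ref{thm:char}). In its absence, it suffices to list the behaviors of the class on a grid and validate among them. This contrasts with the family-specific learner of \cite[Theorem 5.2]{DP26a}. As an application, $k$-wise independence rules out relatively smart learning whenever $2\le k<d$.

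All our results concern sample complexity. We make no claims about running time.

\subsection*{Connection to Learning in Product Spaces}
Worst-case learnability over a family of marginals is studied in \cite{BI91,DKRZ94,KV97,HKLM25}. The closest work on product domains is by Holzman, Moran and Shlimovich \cite{HMS26}, following \cite{LM19}. They characterize the classes that can be estimated uniformly when each distribution is absolutely continuous, with a common modulus, with respect to the product of its one-feature marginals. Our grid learner is the supervised form of their estimator. Our guarantees differ in holding for every class, marginal by marginal. Moreover, a graphical model with even one edge violates their assumption, since it allows two features with many values to be equal.

\subsection*{Roadmap}
Section~\ref{sec:prelim} gives definitions and three tools. Sections~\ref{sec:moral} and~\ref{sec:collider} treat Bayesian networks, and Section~\ref{sec:mrf} treats Markov random fields. Section~\ref{sec:char} proves the characterization. The proofs in these four sections are independent of one another.

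\subsection*{Basic Notation}
The domain is $\X=\NN^d$, and we identify other countable sets of feature values with subsets of $\NN$. Subscripts on a point select features, and superscripts index the points of a sample. We write $\D[Y]$ for the probability of $Y$ and $\D_{|Y}$ for the conditional distribution. For $f,g:\X\to[0,1]$, let $\rho_\D(f,g)=\E_{x\sim\D}|f(x)-g(x)|$. Total variation distance is $\dtv$. Subscripts on $O$ and $\Omega$ list the parameters treated as constants.

\section{Relatively Smart Learning over a Family}\label{sec:prelim}
Fix a nonempty class $\H\subseteq\{0,1\}^\X$ and a family $\DD$ of marginals. For $T\in\X^m$, let $T_h$ be $T$ labeled by $h$. Learners may be randomized. We identify a random prediction with its mean, so a learner $\A$ maps labeled samples to functions $\X\to[0,1]$. Its error rate is
\[
\eps_\A(\D,m)=\sup_{h\in\H}\ \E_{T\sim\D^m}\,\rho_\D(\A(T_h),h).
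\]

\begin{definition}[\cite{DP26a}]
A function $\C:\X^*\to[0,1]$ is a \emph{sound certifier} for $\A$ if $\E_{T\sim\D^m}\C(T)\ge\eps_\A(\D,m)$ for all $\D\in\DD$ and all $m$. A rate $\eps:\DD\times\NN\to[0,1]$ is \emph{certifiable} if each $\D\in\DD$ has a learner with a sound certifier $\C$ such that $\E_{T\sim\D^m}\C(T)\le\eps(\D,m)$ for all $m$. A learner $\B$ is \emph{relatively $(\alpha,\sigma)$-smart} if
\[
\eps_\B(\D,\sigma(m,\eta))\le\alpha\,\eps(\D,m)+\eta
\]
for all certifiable $\eps$, all $\D\in\DD$, all $m$ and all $\eta\in(0,1)$. It is \emph{relatively smart} if this holds for some constant $\alpha$ and some \emph{blowup} function $\sigma$.
\end{definition}

\begin{definition}[Graphical models]
For a DAG $G$ on $[d]$, the family $\BN(G)$ consists of all distributions $\D[x]=\prod_v P_v(x_v\mid x_{\pa(v)})$, where $\pa(v)$ is the set of parents of $v$ and each $P_v$ is a probability kernel. For an undirected graph $G$ on $[d]$ with maximal cliques $K_1,\ldots,K_\kappa$, the family $\MRF(G)$ consists of all distributions $\D[x]=\prod_k w_k(x_{K_k})$ with nonnegative functions $w_k$.
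\end{definition}

We use three simple tools, all proved in Appendix~\ref{app:tools}. The first is the packing argument of \cite{BI91}; see also \cite{DP26b}.

\begin{lemma}\label{lem:cover}
For every marginal $P$, learner $\A$ and sample size $m$, there is a set of at most $2^{m+1}$ hypotheses that covers $\H$ within $\rho_P$-distance $4\eps_\A(P,m)$.
\end{lemma}

The second is standard validation. It reduces learning to producing short lists from unlabeled data.

\begin{lemma}\label{lem:validate}
Suppose that, for every $u$, each $U\in\X^u$ is assigned a nonempty list $L(U)\subseteq\H$ of size at most $e^{\ell(u)}$. There is one learner whose expected error with $2n$ samples, for every marginal $\D$, target $h^*$ and $u\le n$, is at most
\[
\E_{U\sim\D^u}\min_{h\in L(U)}\rho_\D(h,h^*)+\sqrt{\frac{2(\ell(u)+\ln(2n^2))}{n}}+\frac1n .
\]
\end{lemma}

The third supplies the certifiers for our lower bounds. A test \emph{separates} $\D$ from a set of marginals \emph{with error $\xi$} if it accepts samples from $\D$ with probability at least $1-\xi$, and accepts samples from each member of the set with probability at most $\xi$.

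\begin{lemma}\label{lem:test}
Let $\D\in\DD$, $h_0\in\H$, $0<\xi\le1/4$ and $m\ge\xi^{-2}$. Call $\D'\in\DD$ \emph{bad} if $\D'[h=1]>\xi$ for some $h\in\H\setminus\{h_0\}$. If an $m$-sample test separates $\D$ from the bad marginals with error $\xi$, then the rate equal to $4\xi$ at $(\D,m)$ and to $1$ elsewhere is certifiable.
\end{lemma}

Each of our hard classes is a countable union of \emph{blocks}. Different blocks use disjoint sets of feature values, and a hypothesis is zero outside its own block.

\section{Bayesian Networks: The Quadratic Case}\label{sec:moral}

\begin{theorem}\label{thm:moral}
Let $G$ be a DAG on $[d]$ with no immorality. Every hypothesis class has a relatively $(1,\lceil dm^2/\eta\rceil)$-smart learner over $\BN(G)$.
\end{theorem}

The learner fits a network $\widehat\D$ by maximum likelihood to all the points it sees, including the test point. It then acts as though $\widehat\D$ were the true marginal. Although $\widehat\D$ may be far from $\D$, any few of the observed points look like independent draws from it. For $d=1$ this is essentially the plug-in learner of \cite{DP26b}.

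The factor $d$ is absent in the distribution-free setting, but here it is necessary.

\begin{theorem}\label{thm:product}
Over the product distributions on $\NN^d$, there is a class for which every relatively $(\alpha,\sigma)$-smart learner has $\sigma(m,1/8)=\Omega_\alpha(dm^2)$. Over any family $\BN(G)$ or $\MRF(G)$, there is a class for which it has $\sigma(m,1/8)=\Omega_\alpha(m^2)$.
\end{theorem}

The proof, based on Reed--Solomon codes, is in Appendix~\ref{app:product}.

\subsection{Formal Proof of Theorem~\ref{thm:moral}}
Number the vertices in topological order. Since there is no immorality, the last parent $u$ of a vertex $v$ is adjacent to all its other parents. Hence
\begin{equation}\label{eq:rip}
\pa(v)=\emptyset\quad\text{or}\quad\pa(v)\subseteq\{u\}\cup\pa(u)\text{ for some }u<v.
\end{equation}
Given $N$ points, let \emph{table $v$} be the multiset of their $N$ restrictions to $\{v\}\cup\pa(v)$, called its \emph{rows}. Define $\widehat\D\in\BN(G)$ as follows: for $v=1,\ldots,d$, choose a uniform row of table $v$ among those that agree with $x_{\pa(v)}$, and copy $x_v$ from it. By \eqref{eq:rip} and induction, such a row always exists, and the chosen row is marginally uniform over all $N$ rows.

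The next lemma is a finite de Finetti theorem in the style of \cite{DF80}.

\begin{lemma}\label{lem:definetti}
Draw $N$ points independently from $\D\in\BN(G)$. Conditioned on the tables, the points in any $r$ fixed positions have a joint law within total variation distance $d\binom r2/N$ of $\widehat\D^r$.
\end{lemma}
\begin{proof}
The probability of a sequence depends only on its tables, so the conditional law is uniform over sequences with the given tables. We can generate it one feature at a time. At step $v$, by \eqref{eq:rip}, the parent values at the $N$ positions form the same multiset as the parent values in table $v$. Choose a uniform bijection from positions to rows that respects these values, and copy feature $v$. The number of choices at each step depends only on the tables, and every sequence with these tables arises from the same number of choices. So the result is uniform.

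On the $r$ positions, this process draws matching rows without replacement. Drawing them with replacement gives $\widehat\D^r$. With replacement, two positions share a row of some table with probability at most $d\binom r2/N$. Each outcome with no shared row is at least as likely without replacement as with it. The bound follows.
\end{proof}

Let $\eps^*(P,r)=\min_\A\eps_\A(P,r)$; the minimum is attained when $P$ has finite support. Given $n$ training points and a test point, our learner forms $\widehat\D$ from all $N=n+1$ points. It chooses $r\le n$ to minimize
\begin{equation}\label{eq:plugin}
\eps^*(\widehat\D,r)+d\tbinom{r+1}{2}/N ,
\end{equation}
and predicts using an optimal learner for $(\widehat\D,r)$ trained on the first $r$ examples. These choices depend only on the tables. By Lemma~\ref{lem:definetti}, the conditional expected error is at most \eqref{eq:plugin}.

Let $\C$ be a sound certifier witnessing $\eps(\D,m)$, and take $n=\lceil dm^2/\eta\rceil$. Since $\widehat\D\in\BN(G)$, soundness gives $\eps^*(\widehat\D,m)\le\E_{T\sim\widehat\D^m}\C(T)$. By Lemma~\ref{lem:definetti}, the right side has expectation at most $\eps(\D,m)+d\binom m2/N$. Comparing with the choice $r=m$ in \eqref{eq:plugin}, the expected error is at most $\eps(\D,m)+dm^2/N\le\eps(\D,m)+\eta$.\qed

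\section{Bayesian Networks: An Impossibility from One Immorality}\label{sec:collider}

\begin{theorem}\label{thm:collider}
Let $a,b,c$ be distinct features and let $K\subseteq[d]\setminus\{a,b,c\}$. Suppose that
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $x_a$ and $x_b$ are independent given $x_K$ under every member of $\DD$, and
\item $\DD$ contains every distribution under which $x_a$ and $x_b$ are independent, $x_c$ is a function of them, and all other features are constant.
\end{enumerate}
Then some countable class has no relatively smart learner over $\DD$.
\end{theorem}

\begin{corollary}
Every class has a relatively smart learner over $\BN(G)$ if and only if $G$ has no immorality.
\end{corollary}
\begin{proof}
One direction is Theorem~\ref{thm:moral}. For the other, let $a\to c\leftarrow b$ be an immorality with $a$ before $b$ in topological order. Theorem~\ref{thm:collider} applies with $K=\pa(b)$.
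\end{proof}

In the construction, $x_a$ is an opaque name for a line, $x_b$ is a position, and $x_c$ is the point at that position on that line. All the lines lie in a secret hyperplane and meet every other candidate hyperplane once. Independence forces a marginal to use the same distribution of positions on every line. So a certifier that sees no repeated position knows that all other candidates have small mass. The learner never sees two points on one line, and each sample tells it little about the secret. The directions of the lines and the normals of the hyperplanes form a matching vector family, as used for locally decodable codes \cite{DGY11}.

\subsection{Formal Proof of Theorem~\ref{thm:collider}}
For each $n$, choose a prime $p$ with $2n<p<4n$. Block $n$ consists of the points with
\[
(x_a,x_b,x_c)=(\ell,t,z)\in\{0,1\}^n\times\FF_p\times\FF_p^n
\]
and with all other features fixed. For $\theta\in\{\pm1\}^n$ define
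\[
R_\theta=\{(\ell,t,z):\langle\theta,z\rangle=nt\},\qquad
\chi_\theta(\ell)=\bigoplus_{i:\,\theta_i=-1}\ell_i,\qquad
h_\theta=\id[R_\theta]\cdot\chi_\theta .
\]
The class $\H$ consists of all $h_\theta$ from all blocks. For a function $o:\{0,1\}^n\to\theta^\perp\subseteq\FF_p^n$, let $\D_{\theta,o}$ draw $\ell$ and $t$ independently and uniformly and set $z=o(\ell)+t\theta$. This marginal is supported in $R_\theta$, and belongs to $\DD$ by (ii).

Suppose $\B$ is relatively $(\alpha,\sigma)$-smart, where we may take $\alpha$ to be a positive integer. Set $\xi=1/(32\alpha)$, $m=8\xi^{-2}$ and $M=\sigma(m,1/8)$. We let $n$ grow with these fixed.

\paragraph{Certification.}
Fix $\theta$ and $o$, and let $W=\supp(\D_{\theta,o})$. The test accepts if all $m$ points lie in $W$ and have distinct values of $x_b$. It accepts $\D_{\theta,o}$ with probability at least $1-m^2/p\ge1-\xi$ for large $n$.

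Let $\D'$ be bad in the sense of Lemma~\ref{lem:test}, with $h_0=h_\theta$. If $\D'[W]<1-\xi/2$, the test accepts with probability at most $e^{-\xi m/2}\le\xi$. Otherwise $\D'[W\cap R_{\theta'}]>\xi/2$ for some $\theta'\ne\theta$ in the same block. A point of $W$ lies in $R_{\theta'}$ exactly when
\[
\langle\theta',o(\ell)\rangle=t\,(n-\langle\theta,\theta'\rangle).
\]
The coefficient of $t$ is an integer between $2$ and $2n$, so it is nonzero in $\FF_p$. Each $\ell$ therefore has one solution $t(\ell)$. Let $E\supseteq W$ be the event that $x_K$ takes its fixed value. By (i),
\[
\frac\xi2<\D'[W\cap R_{\theta'}]\le\sum_\ell\D'_{|E}[x_a=\ell]\cdot\D'[E,\ x_b=t(\ell)]\le\max_t\D'[x_b=t].
\]
The most likely $t$ appears in both halves of the sample except with probability $2e^{-\xi m/4}\le\xi$, and then the test rejects. By Lemma~\ref{lem:test} and relative smartness,
\begin{equation}\label{eq:quarter}
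\eps_\B(\D_{\theta,o},M)\le4\alpha\xi+\tfrac18=\tfrac14\qquad\text{for all }\theta,o.
\end{equation}

\paragraph{Learning.}
Choose $\theta$ and then $o$ uniformly at random, and let the target be $h_\theta$. Points with distinct names $\ell$ have independent offsets $o(\ell)$. So, given $\theta$, the $M$ training points and the test point are within total variation distance $(M+1)^22^{-n}$ of independent uniform points of $R_\theta$. We analyze the latter model.

The set $R_\theta$ has density $1/p$ in the block and does not depend on $\ell$. Hence the functions $g_\theta=\sqrt p\,\id[R_\theta](-1)^{\chi_\theta}$ are orthonormal under the uniform distribution on the block. A predictor $f$ has error $\frac12-\frac{\sqrt p}2\langle1-2f,g_\theta\rangle$. For fixed $f$, Bessel's inequality and Cauchy--Schwarz give
$\E_\theta|\langle1-2f,g_\theta\rangle|\le2^{-n/2}$.
The labeled training sample has density at most $(2p)^M$ with respect to uniform points with uniform labels, a law that does not depend on $\theta$. The average error of $\B$ is therefore at least
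\[
\tfrac12-(2p)^M\sqrt p\,2^{-n/2}-(M+1)^22^{-n}.
\]
This tends to $1/2$ as $n$ grows, contradicting \eqref{eq:quarter}.\qed

\section{Markov Random Fields}\label{sec:mrf}
A DAG without immoralities has a chordal skeleton, and Lemma~\ref{lem:definetti} relies on the resulting order. One might expect chordless cycles to cause another impossibility. They cost at most a logarithmic factor.

\begin{theorem}\label{thm:mrf}
Let $G$ be an undirected graph with $\kappa$ maximal cliques. Every hypothesis class has a relatively $(2\kappa+4,\sigma)$-smart learner over $\MRF(G)$ with $\sigma(m,\eta)=O_{G,\eta}(m^2\log(2m))$.
\end{theorem}

We replace the distribution of one clique at a time by an empirical version, keeping the conditional law of the other features. Each step stays in the family and goes unnoticed by the certifier. The final distribution has only $O(m^2)$ parameters. The learner cannot compute it, but we can arrange that nearly all its mass lies on clique values that the learner has seen. The learner can then enumerate a net of the possibilities and validate.

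The hidden constant in our proof is doubly exponential in $\kappa$.

\begin{open}
For nonchordal graphs, can the logarithm in Theorem~\ref{thm:mrf} be removed? Can the dependence on $\kappa$ be made polynomial?
\end{open}

\subsection{Formal Proof of Theorem~\ref{thm:mrf}}
Write $\phi_k(x)=x_{K_k}$. For $U\in\X^u$, let
\[
J(U)=\{x:\phi_k(x)\in\phi_k(U)\text{ for all }k\}.
\]
Every feature lies in a maximal clique, so $|J(U)|\le u^d$. Our lists come from a net of the Markov random fields supported in $J(U)$; nets of this kind also appear in \cite{BCD20}.

\begin{lemma}\label{lem:lists}
There are lists $L(U)\subseteq\H$ with $\ln|L(U)|=O_G(u\log(2u))$ such that, for all $P\in\MRF(G)$, $h^*\in\H$, learners $\A$ and $m<u$,
\[
\min_{h\in L(U)}\rho_P(h,h^*)\le4\eps_\A(P,m)+2P[\X\setminus J(U)]+3/u .
\]
\end{lemma}
\begin{proof}
Let $J=J(U)$. A member $Q$ of $\MRF(G)$ supported in $J$ is determined by the $p\le\kappa u$ numbers $w_k(a)$ with $a\in\phi_k(U)$. For each $x\in J$ and each integer $1\le i\le u|J|$, record whether $Q[x]\ge i/(u|J|)$. The record has $N\le u^{2d+1}$ bits. Once we fix which of the $p$ numbers vanish, each bit is constant or is an affine inequality in the logarithms of the others. By the usual bound for hyperplane arrangements, there are at most $2^p(N+1)^p$ records. Distributions with the same record are within total variation distance $1/u$. Keep one for each record.

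Let $R(Q)$ be the infimum of the radii at which $\H$ can be covered, in $\rho_Q$, by at most $2^u$ hypotheses. For each kept $Q$, put such a cover of radius at most $R(Q)+1/u$ into $L(U)$. This gives the size bound.

The claimed inequality is trivial if $P[J]=0$. Otherwise $P_{|J}\in\MRF(G)$, because the indicator of $J$ factors over the cliques. So some kept $Q$ has $\Delta:=\dtv(P,Q)\le P[\X\setminus J]+1/u$. Distances under $P$ and $Q$ differ by at most $\Delta$. Hence some $h\in L(U)$ has
\[
\rho_P(h,h^*)\le R(Q)+1/u+\Delta\le R(P)+1/u+2\Delta .
\]
Finally, $R(P)\le4\eps_\A(P,m)$ by Lemma~\ref{lem:cover}.
\end{proof}

Fix $\D\in\MRF(G)$, a target $h^*$, and $m,\eta$. Let $\A$ and $\C$ witness the certifiable value $\eps=\eps(\D,m)$. Set
\[
\gamma=\frac\eta{20},\quad s=\Big\lceil\frac{\kappa^2m^2}{\gamma^2}\Big\rceil,\quad
\lambda=\Big\lceil\frac{\kappa^4}{\gamma^2}\Big\rceil,\quad
r_\kappa=1,\quad r_{k-1}=\lambda r_k^2,\quad s_k=r_ks .
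\]
Let $u=s_1=O_{G,\eta}(m^2)$ and $U\sim\D^u$.

\paragraph{The resampling chain.}
We build random distributions $\D_0=\D,\D_1,\ldots,\D_\kappa$, using $s_k$ points at \emph{level} $k$. The level-$1$ points are those of $U$. Let $a^k_j$ be the value of $\phi_k$ on the $j$th level-$k$ point, and put
\[
P^k_j=(\D_{k-1})_{|\phi_k=a^k_j},\qquad\D_k=\frac1{s_k}\sum_{j=1}^{s_k}P^k_j .
\]
For $k<\kappa$, each level-$(k+1)$ point chooses a parent $j\in[s_k]$ independently and uniformly. The first point to choose $j$ is a copy of the $j$th level-$k$ point. Any later one is a fresh draw from $P^k_j$.

Let $\G_k$ be the $\sigma$-field generated by the values $a^i_j$ with $i\le k$. We claim that, given $\G_{k-1}$, the level-$k$ points are independent draws from $\D_{k-1}$. This holds for $k=1$. If it holds for $k$, then given $\G_k$ the level-$k$ points are independent with laws $P^k_j$. None is copied twice. So, given also the parents, the level-$(k+1)$ points are independent and have their parents' laws. Averaging over the parents proves the claim for $k+1$.

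Both $\D_k$ and $\overline\D_k=(\D_{k-1}+\D_k)/2$ are obtained by multiplying $\D_{k-1}$ by a function of $\phi_k$. So all these distributions lie in $\MRF(G)$.

The next lemma transfers errors back along the chain. It uses the double-sampling idea of \cite{DP26b}, together with the device of running a learner on all labelings \cite{HKLM22}.

\begin{lemma}\label{lem:chain}
Let $\eps'=\eps+\kappa m^2/(2s)$. Then $\E\,\eps_\A(\D_\kappa,m)\le\eps'$, and
\[
\E\sup_{h\in\H}\big(\rho_\D(h,h^*)-\rho_{\D_\kappa}(h,h^*)\big)\le2\kappa\eps'+2\kappa\sqrt{m/s}.
\]
\end{lemma}
\begin{proof}
To draw from $\D_k$, pick a uniform index $j$ and draw from $P^k_j$. To draw from $\overline\D_k$, toss a coin and either do this or draw from $\D_{k-1}$. Given $\G_{k-1}$, if $m$ such draws use no index twice, they are independent draws from $\D_{k-1}$. An index repeats with probability at most $m^2/(2s)$. By induction, the expected output of $\C$ on $m$ draws from $\D_k$, or from $\overline\D_k$, is at most $\eps'$. Soundness now gives $\E\,\eps_\A(\D_k,m)\le\eps'$ and $\E\,\eps_\A(\overline\D_k,m)\le\eps'$.

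Write $\Gamma_k(f)=\rho_{\D_{k-1}}(f,h^*)-\rho_{\D_k}(f,h^*)$. The triangle inequality gives $\Gamma_k(h)\le\Gamma_k(f)+2\rho_{\overline\D_k}(f,h)$. Take $f=\A(T_h)$ and average over $T\sim\overline\D_k^{\,m}$ to get
\[
\sup_{h\in\H}\Gamma_k(h)\le\E_T\max_{y\in\{0,1\}^m}\Gamma_k(\A(T,y))+2\eps_\A(\overline\D_k,m),
\]
where $(T,y)$ is $T$ with labels $y$. For fixed $f$, the quantity $\Gamma_k(f)$ is the average over $j$ of $\rho_{\D_{k-1}}(f,h^*)-\rho_{P^k_j}(f,h^*)$. Condition on $\G_{k-1}$, on $T$, on the coins and indices used to draw $T$, and on the values $a^k_j$ at those indices. The used indices contribute at most $m/s$. The other terms are independent and centered, and each lies in an interval of length $1$. By Hoeffding's lemma, the expected maximum of their contribution over the $2^m$ labelings is at most $\sqrt{m/s}$. Thus $\E\sup_h\Gamma_k(h)\le2\eps'+2\sqrt{m/s}$. Summing over $k$ completes the proof.
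\end{proof}

\begin{lemma}\label{lem:visible}
$\E\,\D_\kappa[\X\setminus J(U)]\le\gamma$.
\end{lemma}
\begin{proof}
Fix $k$ and write $p_i(a)=\D_i[\phi_k=a]$. Let $V$ be the set of at most $s_k$ values with $p_k(a)>0$, and let $Z=V\setminus\phi_k(U)$. Supports only shrink along the chain. By a union bound over $k$, it suffices to show $\E\sum_{a\in Z}p_\kappa(a)\le\gamma/\kappa$.

Call a point \emph{original} if it descends from $U$ by copying alone. A level-$i$ point has a uniform parent, and is a fresh draw with probability at most $s_i/s_{i-1}=1/(\lambda r_i)$. So the expected fraction of non-original points grows by at most this amount at level $i$. A level-$k$ point whose value lies in $Z$ is not original. Therefore
\begin{equation}\label{eq:first}
\E\sum_{a\in Z}p_k(a)\le\sum_{i=2}^k\frac1{\lambda r_i}\le\frac\kappa{\lambda r_k}.
\end{equation}
For $i>k$, given $\G_{i-1}$, the number $p_i(a)$ is an average of $s_i\ge s$ independent $[0,1]$ variables with mean $p_{i-1}(a)$. Hence $(p_i(a))_{i\ge k}$ is a martingale whose increments have conditional variance at most $p_{i-1}(a)/s$. It follows that $\E[p_\kappa(a)^2\mid\G_k]\le p_k(a)^2+(\kappa-1)p_k(a)/s$, and so
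\begin{equation}\label{eq:second}
\E\sum_{a\in V}\frac{p_\kappa(a)^2}{p_k(a)}\le1+(\kappa-1)r_k\le\kappa r_k .
\end{equation}
By Cauchy--Schwarz, \eqref{eq:first} and \eqref{eq:second} give $\E\sum_{a\in Z}p_\kappa(a)\le\kappa/\sqrt\lambda\le\gamma/\kappa$.
\end{proof}

Apply Lemma~\ref{lem:lists} with $P=\D_\kappa$, and then Lemmas~\ref{lem:chain} and~\ref{lem:visible}. We obtain
\[
\E\min_{h\in L(U)}\rho_\D(h,h^*)\le(2\kappa+4)\eps'+2\gamma+\frac3u+2\kappa\sqrt{\frac ms}\le(2\kappa+4)\eps+10\gamma .
\]
Here $10\gamma=\eta/2$. The remaining terms in Lemma~\ref{lem:validate} total at most $\eta/2$ for some $n=O_{G,\eta}(u\log(2u))$. The lists do not depend on $m$ or $\eta$, so the same learner works for all of them.\qed

\section{Symmetric Families}\label{sec:char}
Call $\DD$ \emph{symmetric} if it is closed under applying a separate permutation of $\NN$ to each feature. For $S=(x^1,\ldots,x^M)$, let
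\[
\grid(S)=\prod_{v=1}^d\{x^1_v,\ldots,x^M_v\}.
\]
In our positive results, the certifier could not exclude certain marginals concentrated on the grid of a sample. The following definition expresses the opposite situation. It does not involve a hypothesis class.

\begin{definition}[Rigid family]\label{def:rigid}
An \emph{$(\alpha,m,\gamma,M)$-witness} consists of a marginal $\D\in\DD$, a region $Y\subseteq\X$ with $\D[Y]\ge\gamma$, and a set $\S\subseteq\X^M$ with $\D^M[\S]\ge1/2$, such that an $m$-sample test separates $\D$, with error $1/3$, from
\[
\big\{\D'\in\DD:\ \D'[Y\cap\grid(S)]>\D[Y]/\alpha\ \text{ for some }S\in\S\big\}.
\]
The family $\DD$ is \emph{rigid} if for every $\alpha\ge1$ there are $m$ and $\gamma>0$ such that a witness exists for every $M$.
\end{definition}

The \emph{grid learner} is defined as follows. For every finite grid and every behavior of $\H$ on it, fix one hypothesis with that behavior. Let $L(U)$ consist of the at most $2^{|U|^d}$ hypotheses fixed for $\grid(U)$, and apply Lemma~\ref{lem:validate}. This learner does not depend on $\DD$.

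\begin{theorem}\label{thm:char}
For a symmetric family $\DD$, the following are equivalent.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\DD$ is not rigid.
\item For every hypothesis class, the grid learner is relatively smart over $\DD$.
\item Every countable hypothesis class has a relatively smart learner over $\DD$.
\end{enumerate}
The implication from (a) to (b) does not need symmetry, and gives parameters independent of the class.
\end{theorem}

For $d=1$ the grid is just the set of sampled points. In that case the theorem gives a converse of sorts to \cite[Corollary 5.1]{DP26a}: a symmetric family must contain undetectable stand-ins for empirical distributions if all classes are to have relatively smart learners.

\begin{corollary}
For $2\le k<d$, some class has no relatively smart learner over the $k$-wise independent distributions on $\NN^d$.
\end{corollary}
\begin{proof}
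We give witnesses with $\gamma=1$ and $m=4\lceil\alpha\rceil$. Let $\D$ be uniform on the set $Y$ where the first $k+1$ features lie in $\mathbb Z_n$ and sum to zero, and the others are fixed. Let $\S$ consist of the samples that have distinct first features and whose grids meet $Y$ only in the sampled points. If the $k+1$ features are not all taken from one sampled point, their sum is uniform. So $\D^M[\S]\ge1-(M^2+M^{k+1})/n$. For $S\in\S$, independence of the first two features gives $\D'[Y\cap\grid(S)]\le\max_t\D'[x_2=t]$. Reject when the second feature repeats. If the maximum exceeds $1/\alpha$, this test accepts with probability at most $2e^{-2}<1/3$. For large $n$ it accepts $\D$ with probability at least $2/3$.
\end{proof}

Clearly (b) implies (c). If the grid learner fails, the class contains hypotheses that are right on the grid of one part of a typical sample and often wrong on the grid of the rest. A marginal spread over that sample's grid then has no small cover. The certifier must exclude such marginals, and this yields a witness. Conversely, given a witness, we use symmetry to write secret shares of a table of hypotheses into the feature values. A learner can read the table only on the grid of its data, and there the target is hidden among many decoys.

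\subsection{Formal Proof of Theorem~\ref{thm:char}: (a) Implies (b)}
Let $\alpha$ be a value at which rigidity fails, and set $\alpha'=27\cdot2^d\alpha+12$. Given $m$ and $\eta$, put
\[
\gamma=\frac{\eta}{4\alpha'},\qquad\tau=\frac{\gamma^2}{6d^2(m+1)},\qquad q=\eta\,2^{-m-4}.
\]
There is a number $m'$, depending only on $m$, $\gamma$ and $d$, with the following property. For any certifier $\C$ and marginal $\D'$, with probability at least $2/3$, a sample of size $m'$ estimates $\E_{T\sim\D'^m}\C(T)$ within $\gamma$ and all the numbers $\D'[x_v=a]$ within $\tau$. For the former, average over batches. For the latter, note that the squared errors of the empirical frequencies have expected sum at most $d/m'$.

Choose $M$ for which there is no $(\alpha,m',\gamma,M)$-witness. Let $u$ be sufficiently large in terms of $d,M,\tau,q$ and $\eta$.

Fix $\D\in\DD$ and a target $h^*$, and let $\A,\C$ witness the certifiable value $\eps=\eps(\D,m)$. For $U\sim\D^u$, let $h_U\in L(U)$ be the hypothesis that agrees with $h^*$ on $\grid(U)$. By Lemma~\ref{lem:validate}, it suffices to prove
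\[
\E\,\rho_\D(h_U,h^*)\le\alpha'\eps+\eta/2.
\]
Suppose not, and write $\xi=\eps+\gamma$. Then $\rho_\D(h_U,h^*)\ge\alpha'\xi$ with probability at least $\eta/4$. We construct a witness.

\paragraph{The region $Y$.}
Call a value $a$ of feature $v$ \emph{heavy} if $\D[x_v=a]\ge\tau$, and \emph{light} otherwise. The sample $U$ misses a heavy value with probability at most $(d/\tau)e^{-\tau u}\le\eta/8$. By Lemma~\ref{lem:cover}, there is $g\in\H$ such that the event
\[
E=\big\{U\text{ contains every heavy value},\ \ \rho_\D(h_U,h^*)\ge\alpha'\xi,\ \ \rho_\D(h_U,g)\le4\eps\big\}
\]
has probability at least $q$. Let $E_x=E\cap\{h_U(x)\ne h^*(x)\}$ and $Y=\{x:\PP[E_x]\ge\PP[E]/2\}$. If $g(x)\ne h^*(x)$ and $x\notin Y$, then $\PP[h_U(x)\ne g(x)\mid E]>1/2$. By Markov's inequality, such points have mass at most $8\eps$. Since $\rho_\D(g,h^*)\ge\alpha'\xi-4\eps$, we get
\begin{equation}\label{eq:Y}
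\D[Y]\ge\alpha'\xi-12\eps\ge27\cdot2^d\alpha\,\xi\ge\gamma .
\end{equation}

\paragraph{The set $\S$.}
For $S=(x^1,\ldots,x^M)$ and $I\subseteq[M]$, write $S_I=(x^i)_{i\in I}$. Let $B_I$ be the grid whose values in each feature are the heavy values and those occurring in $S_I$. Put $S$ in $\S$ if, for every $I$, there is a random hypothesis that always agrees with $h^*$ on $B_I$ and errs with probability at least $1/3$ at each point of $Y\cap B_{[M]\setminus I}$. We claim that $\D^M[\S]\ge1/2$.

Fix $I$, and let $F$ be an event invariant under reordering $U$. Take $\lfloor u/M\rfloor$ disjoint groups of $|I|$ positions in $U$. The centered conditional probabilities of $F$ given these groups have equal variances, and are projections of $\id[F]$ onto mutually orthogonal subspaces. So, for $S\sim\D^M$, the variable $\PP[F\mid U\text{ begins with }S_I]$ has mean $\PP[F]$ and variance at most $1/\lfloor u/M\rfloor$.

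Apply this to $E$ and to the events $E_x$ with $x\in Y\cap B_{[M]\setminus I}$. This collection of events is independent of $S_I$ and has at most $1+(M+1/\tau)^d$ members. By Chebyshev's inequality, all the conditional probabilities, for all $I$, are within $q/8$ of their means except with probability
\[
2^M\big(1+(M+1/\tau)^d\big)\cdot\frac{64}{q^2\lfloor u/M\rfloor}\le\frac12 .
\]
When they are, take $h_U$ conditioned on $E$ and on $U$ beginning with $S_I$. It agrees with $h^*$ on $B_I\subseteq\grid(U)$. It errs at each required point with probability at least $(\PP[E]/2-q/8)/(\PP[E]+q/8)\ge1/3$. This proves the claim.

\paragraph{The test.}
Using $m'$ samples, accept if the estimated mean of $\C$ is at most $\eps+\gamma$ and every light value has frequency at most $2\tau$. With error $1/3$, this separates $\D$ from every $\D'\in\DD$ that violates
\begin{equation}\label{eq:pass}
\eps_\A(\D',m)\le2\xi\qquad\text{and}\qquad\D'[x_v=a]\le3\tau\ \text{ for all light values}.
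\end{equation}
Here we used soundness. It remains to show that \eqref{eq:pass} implies $\D'[Y\cap\grid(S)]\le\D[Y]/\alpha$ for each $S\in\S$.

Assign to each light value occurring in $S$ the first index at which it occurs in that feature. For $x\in\grid(S)$, let $\iota(x)$ be the set of indices assigned to its light values, so $|\iota(x)|\le d$. Note that $\iota(x)\subseteq I$ implies $x\in B_I$. For a uniformly random $I\subseteq[M]$ and $f\in\H$, define
\[
\Phi_I(f)=\sum_{x\in Y\cap\grid(S)}\D'[x]\,\id[f(x)\ne h^*(x)]\,\big(\id[\iota(x)\cap I=\emptyset]-\id[\iota(x)\subseteq I]\big).
\]
The random hypotheses in the definition of $\S$ show that
\begin{equation}\label{eq:lower}
\E_I\sup_{h\in\H}\Phi_I(h)\ge\tfrac13\,2^{-d}\,\D'[Y\cap\grid(S)].
\end{equation}

For fixed $f$, the variable $\Phi_I(f)$ has mean zero. Changing whether $i\in I$ changes it by at most $c_i=2\D'[x\in\grid(S):i\in\iota(x)]$. We have $c_i\le6d\tau$ by \eqref{eq:pass}, and $\sum_ic_i\le2d$. By the bounded differences inequality, $\Phi_I(f)$ is subgaussian with variance proxy $\sum_ic_i^2/4\le3d^2\tau$. Take the cover given by Lemma~\ref{lem:cover} for $\D'$, which has radius at most $8\xi$. Since $|\Phi_I(h)-\Phi_I(f)|\le\rho_{\D'}(h,f)$,
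\[
\E_I\sup_{h\in\H}\Phi_I(h)\le\sqrt{6d^2\tau(m+1)}+8\xi\le9\xi .
\]
With \eqref{eq:lower} and \eqref{eq:Y}, this gives $\D'[Y\cap\grid(S)]\le27\cdot2^d\xi\le\D[Y]/\alpha$. So $(\D,Y,\S)$ is a witness, contradicting the choice of $M$.\qed

\subsection{Formal Proof of Theorem~\ref{thm:char}: (c) Implies (a)}
Let $\DD$ be symmetric and rigid. For each integer $\alpha\ge16$, fix $m$ and $\gamma$ as in Definition~\ref{def:rigid}. Our class has one block for each such $\alpha$ and each $M\ge64/\gamma^2$.

\paragraph{A block.}
Take a witness $(\D,Y,\S)$ and let $\mu=\D[Y]$. We may close $\S$ under reordering, since this leaves the grids unchanged. Choose $K=[k]^d$ with $\D[\X\setminus K]\le\gamma/(\alpha M)$. Let $\F$ be the finite set of functions $K\to\{0,1\}$ that vanish outside $Y\cap\grid(S)$ for some $S\in\S$, and let $N=4|\F|$.

A \emph{name} for feature $v$ is a value $a\in[k]$ together with an array of bits indexed by $[N]\times\{x\in K:x_v=a\}$. These finitely many names are the feature values of the block. A $d$-tuple of names determines a point $x\in K$. For $j\in[N]$, the hypothesis $h_j$ maps the tuple to the exclusive-or of the $(j,x)$ entries of its $d$ arrays.

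We choose an instance at random. Pick $\theta\in[N]$ uniformly, and form a table $F:[N]\times K\to\{0,1\}$ with independent rows. Row $\theta$ is uniform among the functions vanishing outside $Y$, and every other row is uniform in $\F$. Choose tables $F_1,\ldots,F_d$ uniformly subject to $F_1\oplus\cdots\oplus F_d=F$. Send each value $a\in[k]$ of feature $v$ to the name consisting of $a$ and the corresponding part of $F_v$, and extend this injection to a permutation of $\NN$. Together these permutations give a bijection $\psi$ of $\X$ with
\[
h_j(\psi(x))=F(j,x)\qquad\text{for }x\in K .
\]
The marginal is the image $\D_\psi$ of $\D$ under $\psi$, which lies in $\DD$ by symmetry. The target is $h_\theta$.

\paragraph{Certification.}
Fix an outcome, and let $\D'$ be bad in the sense of Lemma~\ref{lem:test}, with $h_0=h_\theta$ and $\xi=4\mu/\alpha$. For every hypothesis $h\ne h_\theta$, from any block, the restriction of $h\circ\psi$ to $K$ lies in $\F$. So the preimage $\D''\in\DD$ of $\D'$ under $\psi$ satisfies
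\[
\D''[\X\setminus K]>3\mu/\alpha\qquad\text{or}\qquad\D''[Y\cap\grid(S)]>\mu/\alpha\ \text{ for some }S\in\S .
\]
Apply $\psi^{-1}$ to the samples. Accept if at most a $2\mu/\alpha$ fraction lie outside $K$ and a majority of independent runs of the witness's test accept. Since $\mu\ge\gamma$, error $\xi$ is achieved with a number $m'\ge\xi^{-2}$ of samples that depends only on $m$, $\gamma$ and $\alpha$. Hence the value $16\mu/\alpha$ is certifiable at $(\D_\psi,m')$, and $m'$ does not depend on $M$.

\paragraph{Learning.}
Let $S=(x^1,\ldots,x^M)\sim\D^M$ be independent of the instance. A learner is trained on the images of the first $M-1$ points and tested on $\psi(x^M)$. Let $E$ be the event that $S\in\S\cap K^M$ and that $x^M$ lies in $Y$ and differs from all earlier points.

Since $\S$ is closed under reordering, $\PP[S\in\S,\ x^M\in Y]=\E[\id[S\in\S]\,\widehat\mu]$, where $\widehat\mu$ is the fraction of $S$ in $Y$. This is at least $\mu/2-1/\sqrt M$. The witness's test cannot separate $\D$ from itself, so $\D[Y\cap\grid(S)]\le\mu/\alpha$ for all $S\in\S$. Hence, if the first $M-1$ points extend to a member of $\S$, the last point repeats one of them in $Y$ with probability at most $\mu/\alpha$. Also, $\PP[S\notin K^M]\le\mu/\alpha$. Therefore
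\[
\PP[E]\ge\mu/2-1/\sqrt M-2\mu/\alpha\ge\mu/4 .
\]

Fix $S$ satisfying $E$. Let $F'$ be the restriction of $F$ to $[N]\times\grid(S)$, and let $f$ be its row $\theta$. For $x\in K\setminus\grid(S)$, the observed names omit at least one share of each entry $F(j,x)$, and the shares they contain are independent fair bits. So the unlabeled data, including the test point, can be generated from $F'$ and independent randomness. The training labels are $f(x^1),\ldots,f(x^{M-1})$.

Let $\nu$ be the law of the restriction to $\grid(S)$ of a uniform member of $\F$. As $S\in\S$, every possible $f$ has $\nu[f]\ge1/|\F|$. Given $f$, the density of $F'$ with respect to $\nu^N$ is
\[
\frac1N\sum_{j=1}^N\frac{\id[F'(j,\cdot)=f]}{\nu[f]} .
\]
Under $\nu^N$ this has variance at most $|\F|/N=1/4$. So the law of $(f,F')$ is within total variation distance $1/4$ of one in which they are independent. Under that law, the test label $f(x^M)$ is a fair bit independent of everything the learner sees. Thus the error given $E$ is at least $1/4$, and the average error is at least $\mu/16$. The same holds with fewer training points, since a learner may ignore some.

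Suppose now that some learner is relatively $(\alpha_0,\sigma)$-smart for the union of the blocks. Choose an integer $\alpha\ge\max\{16,2^{10}\alpha_0\}$, then $\eta=\gamma/64$, and then a block with $M>\sigma(m',\eta)$. On every instance from that block, the learner's error with $\sigma(m',\eta)$ samples is at most $16\alpha_0\mu/\alpha+\eta\le\mu/32$. This is a contradiction.\qed

\appendix
\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:cover}}
Let $\eps=\eps_\A(P,m)$, and let $h_1,\ldots,h_N$ have pairwise distances greater than $4\eps$. Say that $i$ succeeds on $T$ if $\rho_P(\A(T_{h_i}),h_i)\le2\eps$. By Markov's inequality, each $i$ succeeds with probability at least $1/2$ over $T\sim P^m$. Two indices that succeed on the same $T$ must label it differently, by the triangle inequality. Hence $N/2\le2^m$. A maximal set with these pairwise distances is the required cover.\qed

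\subsection{Proof of Lemma~\ref{lem:validate}}
For each $u\le n$, form the list $L_u$ of the first $u$ points, and let $\Delta_u=\sqrt{(\ell(u)+\ln(2n^2))/(2n)}$. Choose $u$ and $h\in L_u$ to minimize $\Delta_u$ plus the empirical error of $h$ on the last $n$ examples, and output $h$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every member of every $L_u$ has empirical error within $\Delta_u$ of its true error. In that case the output has error at most $\min_{h\in L_u}\rho_\D(h,h^*)+2\Delta_u$ for every $u$.\qed

\subsection{Proof of Lemma~\ref{lem:test}}
The learner chooses between $h_0$ and the zero function by empirical error. It then flips each prediction with probability $\xi$, much as in the proof of \cite[Theorem 5.3]{DP26a}. Its error is therefore at most $1-\xi$ on every marginal.

On a marginal that is not bad, one of the two candidates has error at most $\xi$. The difference of their empirical errors has standard deviation at most $1/\sqrt m\le\xi$, which bounds the expected cost of a wrong choice. So the learner's error there is at most $3\xi$.

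On samples of size $m$, the certifier outputs $3\xi$ if the test accepts and $1$ otherwise, averaged over any randomness in the test. On other sample sizes it outputs $1$. Its expectation is always at least $3\xi$, and is at least $1-\xi$ on bad marginals, so it is sound. On $m$ samples from $\D$ its expectation is at most $4\xi$. For the remaining marginals, the constant certifier $1$ witnesses the stated rate.\qed

\section{Proof of Theorem~\ref{thm:product}}\label{app:product}
There is a block for each pair $k,n\ge1$. Take a finite field of characteristic two with distinct elements $\beta_{v,i}$ for $(v,i)\in[d]\times[n]$ and $\beta_{\mathbf i}$ for $\mathbf i\in[n]^d$. For a polynomial $f$ of degree less than $k$, let $\D_f$ draw $\mathbf i$ uniformly and set $x_v=(i_v,f(\beta_{v,i_v}))$. This is a product distribution. On $W_f=\supp(\D_f)$, let $h_f(x)$ be the first bit of $f(\beta_{\mathbf i})$ in a fixed binary basis. Let $h_f$ be zero elsewhere.

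Consider a relatively $(\alpha,\sigma)$-smart learner, with $\alpha\ge1$. Let $m$ be large in terms of $\alpha$, and set
\[
\xi=\frac1{32\alpha},\qquad r=\Big\lceil\frac{\xi m}4\Big\rceil,\qquad
k=\Big\lfloor\frac{d^2\binom r2}{\ln(2/\xi)}\Big\rfloor,\qquad M=\sigma(m,1/8).
\]
Take $n>\max\{dm^2/\xi,\,2M\}$.

The test for $\D_f$ accepts if all $m$ points lie in $W_f$ and no feature has a repeated value. It accepts $\D_f$ with probability at least $1-\xi$. Let $\D'$ be a bad product distribution, with $h_0=h_f$. If $\D'[W_f]<1-\xi/2$, the test accepts with probability at most $e^{-\xi m/2}\le\xi$.

Otherwise, some $f'\ne f$ in the same block has $\D'[W_f\cap W_{f'}]>\xi/2$. This intersection is a product $\prod_vA_v$ with $\sum_v|A_v|<k$, since $f-f'$ has fewer than $k$ roots. By a Chernoff bound, at least $r$ samples fall in it except with probability $e^{-\xi m/16}\le\xi/2$. Given which samples do, their features are independent. Any $r$ independent draws from a distribution on $b$ values are distinct with probability at most $\exp(-\binom r2/b)$, the uniform distribution being extremal. So the conditional probability of no repetition is at most
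\[
\exp\Big(-\tbinom r2\sum_v\frac1{|A_v|}\Big)\le\exp\Big(-\tbinom r2\frac{d^2}k\Big)\le\frac\xi2 .
\]
By Lemma~\ref{lem:test}, the learner has error at most $4\alpha\xi+1/8=1/4$ on every $\D_f$ with $M$ samples.

Now choose $f$ uniformly, with target $h_f$. The training data, the test point and its label involve at most $(d+1)(M+1)$ values of $f$. Any $k$ values of $f$ at distinct points are independent and uniform. So if $(d+1)(M+1)\le k$, the test label is a fair bit independent of the learner's input, unless the test index $\mathbf i$ occurred in training. The error is then at least $\frac12(1-M/n)>1/4$, a contradiction. Hence $M>k/(d+1)-1=\Omega_\alpha(dm^2)$.

For the second statement, apply the case $d=1$ to the first feature, letting hypotheses and tests ignore the others. Every distribution on one feature is a product, so the certifiers are sound for all marginals. With the other features held constant, the hard marginals belong to every $\BN(G)$ and $\MRF(G)$.\qed

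\end{document}
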